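# Seeing the Cost First: When Safety Constraints Remove the Trade-off between Regret and Statistical Inference in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Shao and Fang (2026) establish a trade-off between regret and parameter estimation in safety-constrained linear bandits. Their lower bound treats each action as chosen before the current costs are seen, while the second phase of their algorithm sees those costs first. We determine the frontier under this stronger feedback, for Gaussian noise and with exact constants. It depends on the mean cost of the most rewarding arm. If that arm is unsafe, the trade-off disappears: one safe policy attains both the optimal regret $\kappa\log T$, against a benchmark that also sees the costs, and the optimal root-$T$ estimation error. If the arm is strictly safe, the classical trade-off remains and a violation budget does not help. If it lies exactly at the safety threshold, the optimal regret with zero violation is asymptotic to $(\sqrt2/e)\Delta_{\min}\sqrt T/\log T$, and we find the whole regret–safety–inference surface at this scale. A single algorithm attains all three results.

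## 1. Introduction

A clinician can often assess the risk of each treatment for the current patient before prescribing. The benefit of a treatment is learned only by administering it. Constrained bandits model this by revealing the current costs before the action and the reward afterwards (Liu et al., 2021).

Shao and Fang (2026) study regret, safety and estimation together. They show that regret $O(T^\beta)$ and violation $O(\delta_T)$ force an estimation error of order at least $(\delta_T+T^\beta)^{-1/2}$. Their algorithm SERMiSC matches this rate for $\beta\ge1/2$ and $\delta_T=\tilde O(1)$. Their lower-bound proof charges every pull its mean cost, whereas Phase II of SERMiSC selects an arm using the realized costs of that round. A learner with this preview can wait until an informative arm happens to be cheap. We therefore ask: *what is the Pareto frontier for a learner who sees the costs first?*

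**Contributions.**

1. *No trade-off when the constraint binds.* We find the optimal regret constant and the optimal estimation constant, and show that they are attained together. This case includes the hard instance of Shao and Fang.
2. *An exact frontier at the threshold.* When the best arm has mean cost zero, the regret scale is $\sqrt T/\log T$. With zero violation, the optimal constant depends on neither the cost noise nor the mean costs of the other arms.
3. *One algorithm.* Price-or-Swap is safe uniformly over all environments and is not told which case holds.

### 1.1. Related Works

**Trade-off between Regret and Inference.** Simchi-Levi and Wang (2025) introduced the trade-off, and Ma, Cai and Wei (2026) give a general geometric version. Diverse reward features are known to make exploration free (Kannan et al., 2018; Bastani et al., 2021) and to permit root-$T$ inference (Duan et al., 2024). Constraints that explicitly require every arm to be played also give free exploration (Baudry et al., 2024). In our setting the features are fixed and there is one constraint. Exploration comes from cost noise, and is free only when the constraint has a positive price.

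**Safety-aware Bandits.** With previewed costs, Liu et al. (2021) obtain $\tilde O(\sqrt T)$ regret. Without previews, and counting positive parts round by round, Gangrade et al. (2024) and Ben Yahmed et al. (2025) pair polylogarithmic regret with $\tilde O(\sqrt T)$ violation. Logarithmic regret through dual prices is familiar in online linear programming (Li and Ye, 2022; Bray, 2025), where rewards are previewed as well. Our pricing rule follows that line of work.

**Borrowed Tools.** We use the Gaussian-smoothed maximum (Abernethy et al., 2014) and the van Trees method (Gill and Levit, 1995), applied round by round as in Goldenshluger and Zeevi (2013). Our use of a rare event at the threshold is in the spirit of superefficient estimation (Brown and Low, 1996).

## 2. Preliminaries

### 2.1. Notation

The $K\ge2$ features $x_a\in\mathbb R^d$ are the rows of a matrix $X$ of rank $d$. The standard normal upper tail is $\Psi$. With $s$ denoting the standard deviation of the costs, set
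$$L=\log T,\qquad B=\sqrt T/L,\qquad b=s\sqrt L\,B=s\sqrt{T/L}.$$

### 2.2. Problem Formulation

An environment is a pair $\xi=(\theta,c)$, with mean rewards $\mu=X\theta$. In round $t$ the learner sees $Z_t\sim N(c,s^2I_K)$, chooses $a_t$, and observes $\mu_{a_t}+\eta_t$ with $\eta_t\sim N(0,\sigma^2)$. All noises are independent, and $s,\sigma>0$ are known. Shao and Fang use this noise model in their simulations, though their upper bounds assume bounded costs.

The environment class is
$$\mathcal V=\{\xi:\ \max_a|\mu_a|\le1,\ \max_a|c_a|\le\bar c,\ \min_ac_a\le0\}.$$
Let $\gamma=\mathbb E(\sqrt2sN-2\bar c)^+>0$, where $N$ is standard normal. On $\mathcal V$ we have $\mathbb E[Z(i)-\min_aZ(a)]\ge\gamma$ for every $i$, and hence $\mathbb E\min_aZ(a)\le-\gamma$.

A *rule* $g$ maps the cost vector to a distribution over arms. Let $\mathcal P^\dagger$ be the best mean reward among rules with nonpositive mean cost. Let $\mathcal P\le\mathcal P^\dagger$ be the best among constant rules, which is the benchmark of Shao and Fang. We use three metrics.

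- **Safety cost.** $\mathcal C=\mathbb E\sum_{t\le T}Z_t(a_t)$. For $\delta_T\ge0$, the class $\Pi(\delta_T)$ consists of the policy sequences with $\sup_{\mathcal V}\mathcal C\le\delta_T$ for all large $T$.
- **Regret.** $\mathcal R^\dagger=T\mathcal P^\dagger-\mathbb E\sum_t\mu_{a_t}$. The static regret $\mathcal R$ is defined with $\mathcal P$ instead.
- **Estimation error.** $\mathrm{MSE}=\mathbb E\|\hat\theta-\theta\|^2$.

Throughout, we evaluate policies near an interior point $\xi$ of $\mathcal V$ that has a unique most rewarding arm $*$. Write $\Delta_a=\mu_*-\mu_a$ and $\Delta_{\min}=\min_{a\ne*}\Delta_a$. We call $\xi$ **binding**, **threshold** or **slack** according as $c_*>0$, $c_*=0$ or $c_*<0$. In the last two cases $\mathcal R=\mathcal R^\dagger=\sum_a\Delta_a\mathbb EN_a$, where $N_a$ counts the pulls of $a$.

A bar over a metric denotes its supremum over the cube of half-width $1/L$ around $\xi$. When $c_*\le0$, the cube varies $\theta$ only.

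## 3. Pareto Optimal Trade-off

If safety has price $\lambda>0$, the natural rule maximizes $\mu_a-\lambda Z_t(a)$. Cost noise then makes every arm optimal with positive probability. To quantify this, let $g_\phi$ select $\arg\max_a\{\langle x_a,\phi\rangle-Z(a)\}$, and define
$$W(v)=\mathbb E\max_a(v_a-sG_a),\qquad G\sim N(0,I_K).$$
The rule $g_\phi$ has arm probabilities $\nabla W(X\phi-c)$ and mean cost
$$k(\phi,c)=\langle\nabla W(X\phi-c),X\phi\rangle-W(X\phi-c).$$

In a binding environment, a unique $\lambda>0$ solves $k(\theta/\lambda,c)=0$, and $g^\dagger=g_{\theta/\lambda}$ attains $\mathcal P^\dagger>\mathcal P$ (Appendix A.1). Put
$$\pi=\nabla W(\mu/\lambda-c),\quad H=\nabla^2W(\mu/\lambda-c),\quad A=X^\top HX,\quad \Sigma=\sum_a\pi_ax_ax_a^\top,$$
$$\kappa=\frac{\sigma^2}{2\lambda}\operatorname{tr}\Big[\Big(A-\frac{A\theta\theta^\top A}{\theta^\top A\theta}\Big)\Sigma^{-1}\Big]+\frac{\lambda s^2\|\lambda\pi-H\mu\|^2}{2\,\theta^\top A\theta}.\tag{1}$$
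The first term pays for learning the rewards and the second for learning the mean costs.

**Theorem 3.1** (Lower Bounds under a Binding Constraint). *Let $c_*>0$, and consider any policy in $\Pi(\delta_T)$.*

1. *If $\delta_T=o(\log T)$, then $\overline{\mathcal R^\dagger}\ge(\kappa-o(1))\log T$.*
2. *If $\delta_T=o(T)$ and $\overline{\mathcal R^\dagger}\le o(T)$, then every estimator has $\overline{\mathrm{MSE}}\ge(1-o(1))\,\sigma^2\operatorname{tr}(\Sigma^{-1})/T$.*

When $c_*\le0$, the price is zero and exploration must be paid for. For positive weights $w=(w_a)_{a\ne*}$, define
$$\mathcal A(w)=\lim_{m\to\infty}\operatorname{tr}\Big(mx_*x_*^\top+\sum_{a\ne*}w_ax_ax_a^\top\Big)^{-1},\qquad \Phi=\inf_{\mathcal A(w)\le1}\sum_{a\ne*}\Delta_aw_a .$$
Thus $\Phi$ is the value of a gap-weighted A-optimal design. It is positive when $d\ge2$.

At the threshold, the learner must also guard against an undetectably small positive $c_*$. It can do so by leaving arm $*$ in rounds when another arm is much cheaper, and these pulls also help estimation. The resulting frontier is
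$$\mathcal F(D,p)=\inf_{p\mathcal A(w)\le1}\Big\{\sum_{a\ne*}\Delta_aw_a+\Delta_{\min}\,f\Big(D+\sqrt2\sum_{a\ne*}w_a\Big)\Big\},\tag{2}$$
where
$$f(z)=\min_{0<u<1}\frac{e^{-1-uz}}{u\sqrt{2(1-u^2)}}.$$

**Theorem 3.2** (Lower Bounds under a Non-binding Constraint).

1. *If $c_*\le0$, every policy and estimator satisfy $(\overline{\mathcal R}+O(L^2))\,\overline{\mathrm{MSE}}\ge(1-o(1))\sigma^2\Phi$, whatever their safety cost.*
2. *Let $c_*=0$ and $D,p\ge0$. Every policy in $\Pi(Db)$ with $p\,\overline{\mathrm{MSE}}\le(1+o(1))\sigma^2/B$ satisfies*
$$\overline{\mathcal R}\ge(\mathcal F(D,p)-o(1))\,\frac{\sqrt T}{\log T}.$$

Part 1 is the classical trade-off, included to complete the picture.

*Proof Sketch of Theorem 3.2(2).* Complete proofs of both theorems are in Appendix A.

**Step 1: Change of Measure.** Let $U=\sum_tZ_t(*)/(s\sqrt{TL})$. Raising $Tc_*$ from $0$ to $hb$ multiplies the probability of $U\approx u$ by about $e^{uh}$. Pulls reserved for large $U$ therefore offset much cost under the alternative while rarely causing regret at the threshold.

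**Step 2: Scarcity of Cheap Rounds.** The event $U\approx u$ has probability about $T^{-u^2/2}$, so it matters only if it triggers about $T^{(1+u^2)/2}$ pulls. That many pulls can save only about $s\sqrt{2(1-u^2)L}$ each. The function $f$ balances the two effects.

**Step 3: Information.** Only pulls made on typical histories reduce the estimation error. These give the weights $w$ in (2). $\square$

## 4. Algorithm Design

Price-or-Swap takes as input $T$, $D$, $p$ and a tolerance $\varepsilon\in(0,1)$.

Let $\mathcal K_\varepsilon$ be the compact set of environments satisfying two conditions:

- $\max_a|\mu_a|\le2$, $\max_a|c_a|\le\bar c+1$ and $\mathbb E\min_aZ(a)\le-\gamma/2$;
- the best arm has $\Delta_{\min}\ge\varepsilon$ and $c_*\ge\varepsilon$.

For $\xi\in\mathcal K_\varepsilon$ and $|\tau|\le\tau_0:=\min(\gamma,\varepsilon)/4$, let $\phi(\xi,\tau)$ be the unique positive multiple of $\theta$ with $k(\phi,c)=\tau$. For any other argument, including an undefined estimate, set $\phi=0$. The rule $g_0$ pulls the currently cheapest arm.

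### 4.1. Phase I: Plug-in Pricing

Let $\hat\xi_t$ consist of the least-squares estimate of $\theta$ and the sample mean of the cost vectors after $t$ rounds. For $t\le n_0=\lceil L^9\rceil$, play $g_{\phi_t}$ with $\phi_t=\phi(\hat\xi_{t-1},0)$.

Then let $i$ be the empirically best arm. If its estimated lead is at least $2\varepsilon$, choose **Price** when $\hat c_i\ge2\varepsilon$ and **Swap** when $\hat c_i\le L^{-3}$. In every other case, play $g_0$ to the end.

### 4.2. Phase II: Price or Swap

**Algorithm 1 (Price).**

1. Continue the Phase I rule until $T_1=\lfloor T/2\rfloor$. Let $S$ be the total realized cost so far.
2. Set $\tau=-(S+\sqrt L)/(T-T_1)$ and $\tilde\xi=(\hat\theta_{T_1},\tilde c)$, where $\tilde c$ averages the cost vectors of rounds $n_0+1,\dots,T_1$.
3. Play $g_{\phi(\tilde\xi,\tau)}$ to the end. Estimate $\theta$ by least squares on all rounds.

The other branch works in windows of $n'=\lfloor T/L^2\rfloor$ rounds. During one window, $\mathrm{swap}(a,N)$ pulls $a$ in the first $N$ rounds that satisfy
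$$Z_t(i)-Z_t(a)\ge2s\sqrt{\log(T/N)}-L^{1/4},\tag{3}$$
and pulls $i$ in all other rounds.

**Algorithm 2 (Swap).**

1. Round each $\hat\mu_i-\hat\mu_a+2L^{-3}$ up to a multiple $\bar\Delta_a$ of $\varepsilon^2$. Let $j\ne i$ minimize $\bar\Delta_j$.
2. Take a feasible $w$ within $\varepsilon$ of the infimum in (2), computed with best arm $i$ and gaps $\bar\Delta$. This choice is fixed in advance for each $(i,\bar\Delta)$. Put $z=D+\sqrt2\sum_aw_a$ and $q=f(z)$, and let $u$ attain $f(z)$.
3. Pull $i$ for $n=T-n_0-Kn'$ rounds. Let $U$ be their total cost divided by $s\sqrt{nL}$. If $U>4$, play $g_0$ to the end.
4. Otherwise run $\mathrm{swap}(a,\lceil(w_a+\varepsilon\mathbb I\{a=j\})B\rceil)$ for each $a\ne i$.
5. In the last window, run $\mathrm{swap}(j,\lceil qB/\Psi(u\sqrt L)\rceil)$ if $U>u$, and pull $i$ otherwise.
6. Estimate $\theta$ by least squares on the Phase II rounds.

If $\hat c_i<-L^{-3}$, replace $f$ by $0$ in step 2 and pull only $i$ in step 5. In all branches, the final estimate is projected onto $\{\theta:\max_a|\mu_a|\le1\}$, and is $0$ if undefined.

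### 4.3. Pareto Optimality of the Proposed Algorithm

**Theorem 4.1** (End-to-End Guarantees). *Fix $D,p\ge0$. There is a sequence $\varepsilon_T\to0$, not depending on the environment, for which Price-or-Swap belongs to $\Pi(Db)$ and satisfies the upper bounds of Table 1. In binding environments it also has $\mathcal C\le0$ for large $T$, and $\mathcal R=-\Theta(T)$.*

*Table 1.* Guarantees of Price-or-Swap. The last two MSE entries apply when $p>0$.

| Environment | $\overline{\mathcal R^\dagger}$ | $\overline{\mathrm{MSE}}$ | Matching lower bound |
|---|---|---|---|
| Binding | $(\kappa+o(1))\log T$ | $(1+o(1))\sigma^2\operatorname{tr}(\Sigma^{-1})/T$ | Theorem 3.1 |
| Threshold | $(\mathcal F(D,p)+o(1))B$ | $(1+o(1))\sigma^2/(pB)$ | Theorem 3.2(2) |
| Slack | $(p\Phi+o(1))B$ | $(1+o(1))\sigma^2/(pB)$ | Theorem 3.2(1) |

The proof is in Appendices B and C. In the binding case, no sublinear allowance of regret $\mathcal R^\dagger$ or violation improves even the leading constant of the MSE.

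**Corollary 4.2.** *At a threshold environment, the optimal regret in $\Pi(0)$ is*
$$\Big(\frac{\sqrt2}{e}+o(1)\Big)\Delta_{\min}\frac{\sqrt T}{\log T}.$$

*Proof.* We have $f(0)=\sqrt2/e$, attained at $u=1/\sqrt2$. Also $f(z)\ge e^{-z}f(0)\ge(1-z)f(0)$. Since $\sqrt2f(0)<1$, the infimum defining $\mathcal F(0,0)$ is approached as $w\to0$. $\square$

## 5. Examples

**Example 1: The Hard Instance of Shao and Fang.** Take features $(0.2,0)$, $(0.4,0)$ and $(0.1,0.1)$, with $\theta=(1,0)$, $c=(-1,1,2)$ and $\bar c>2$. The static optimum never plays arm 3, which is the only source of information about $\theta_2$. The best arm has cost $1$, so the instance is binding. For every $s>0$, previews give estimation error $O(T^{-1/2})$ with no violation and negative static regret. Their worst-case rate survives through environments with $c_*\le0$, by Theorem 3.2(1).

**Example 2: Two Arms at the Threshold.** Let $x_1=e_1$, $x_2=e_2$, $\mu_1-\mu_2=\Delta>0$ and $c_1=0>c_2$. Then $\mathcal A(w)=1/w_2$ and
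$$\mathcal F(D,p)=\Delta\big[p+f(D+\sqrt2p)\big].$$
Since $f'(0)=-1/e$, at $D=0$ the first samples of arm 2 add only $(1-\sqrt2/e)\Delta\approx0.48\Delta$ regret each. The remainder is recovered because they replace pulls that safety would otherwise require.

## 6. Conclusion

When costs are seen before acting, the Pareto frontier depends on whether the best arm is safe. A binding constraint supplies enough exploration to make regret and estimation simultaneously optimal. At the threshold, safety forces regret of order $\sqrt T/\log T$, and exploration repays part of its own cost.

**Future Work.** Our results are asymptotic and instance-wise, and we make no worst-case regret claim for Price-or-Swap. Small $s$ makes some entries of $\pi$ tiny, so the required horizon can be very long. Safety is imposed in expectation at time $T$, as in the policy class of Shao and Fang's lower bound. Anytime and pathwise constraints are not treated here, nor are other cost distributions, whose tails should affect the threshold rate.

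## References

- Abernethy, J., Lee, C., Sinha, A., Tewari, A. Online linear optimization via smoothing. COLT, 2014.
- Bastani, H., Bayati, M., Khosravi, K. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.
- Baudry, D., et al. Multi-armed bandits with guaranteed revenue per arm. AISTATS, 2024.
- Ben Yahmed, A., El Ferchichi, H., Abeille, M., Perchet, V. Multi-armed bandits with minimum aggregated revenue constraints. arXiv:2510.12523, 2025.
- Bray, R. Logarithmic regret in multisecretary and online linear programs with continuous valuations. *Operations Research*, 2025.
- Brown, L., Low, M. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 1996.
- Duan, C., Ma, W., Jiang, J., Xia, D. Regret minimization and statistical inference in online decision making with high-dimensional covariates. Preprint, 2024.
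- Gangrade, A., Chen, T., Saligrama, V. Safe linear bandits over unknown polytopes. COLT, 2024.
- Gill, R., Levit, B. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- Goldenshluger, A., Zeevi, A. A linear response bandit problem. *Stochastic Systems*, 2013.
- Kannan, S., Morgenstern, J., Roth, A., Waggoner, B., Wu, Z. S. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. NeurIPS, 2018.
- Li, X., Ye, Y. Online linear programming: dual convergence, new algorithms, and regret bounds. *Operations Research*, 2022.
- Liu, X., Li, B., Shi, P., Ying, L. An efficient pessimistic-optimistic algorithm for stochastic linear bandits with general constraints. NeurIPS, 2021.
- Ma, W., Cai, T. T., Wei, Y. Optimal regret–inference tradeoffs in bandits: a geometric characterization. arXiv:2612.06557, 2026.
- Shao, Y., Fang, Z. The Pareto-optimal trade-off between regret and statistical inference in linear stochastic bandits under safety constraints. ICML, 2026.
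- Simchi-Levi, D., Wang, C. Multi-armed bandit experimental design: online decision-making and adaptive inference. *Management Science*, 2025.

## A. Pareto Optimal Trade-off

### A.1. Structure of Binding Environments

The function $W$ is a Gaussian convolution of a Lipschitz function, so its derivatives of each positive order are bounded. Its Hessian has zero row sums and strictly negative off-diagonal entries. Hence $\mu^\top\nabla^2W\mu>0$ for nonconstant $\mu$. Differentiating $k$ gives
$$\partial_\phi k=X^\top\nabla^2W\,X\phi,\qquad\partial_ck=\nabla W-\nabla^2W\,X\phi .$$

It follows that $r\mapsto k(r\theta,c)$ has positive derivative for $r>0$. It increases from $\mathbb E\min_aZ(a)$ to $c_*$. The solution of $k(r\theta,c)=\tau$ is therefore unique, and by the implicit function theorem it is smooth in $(\xi,\tau)$. At $\tau=0$, the Jacobian of $\phi^\dagger=\theta/\lambda$ with respect to $\xi$ is
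$$J=\Big[\ \frac1\lambda\Big(I-\frac{\theta\theta^\top A}{\theta^\top A\theta}\Big),\ \ -\frac{\theta(\lambda\pi-H\mu)^\top}{\theta^\top A\theta}\ \Big].$$
With $\mathcal I=\operatorname{diag}(\Sigma/\sigma^2,I_K/s^2)$, formula (1) becomes
$$\kappa=\tfrac\lambda2\operatorname{tr}(AJ\mathcal I^{-1}J^\top).\tag{4}$$
This is positive because the entries of $\lambda\pi-H\mu$ sum to $\lambda$.

Define the loss of a rule by
$$\ell(g)=\mathbb E\Big[\max_a(\mu_a-\lambda Z(a))-\sum_ag_a(Z)(\mu_a-\lambda Z(a))\Big]\ge0 .$$
The rule $g^\dagger$ has zero loss and zero mean cost, so $\mathcal P^\dagger=\mathbb E\max_a(\mu_a-\lambda Z(a))$. Constant rules have positive loss, so $\mathcal P<\mathcal P^\dagger$. If $g_t$ denotes the rule used in round $t$ given the past, then
$$\mathcal R^\dagger+\lambda\mathcal C=\sum_t\mathbb E\,\ell(g_t).\tag{5}$$

Let $\mathrm{dis}(g)$ be the probability that $g$ and $g^\dagger$ choose different arms. Differences of the scores $\mu_a-\lambda Z(a)$ have bounded densities. Thus $\mathrm{dis}(g)\le Cy+\ell(g)/y$ for all $y>0$, which gives
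$$\mathrm{dis}(g)\le C'\sqrt{\ell(g)}.\tag{6}$$

Finally, let $P(g,c)=\mathbb E\,g(Z)$ and $v=\mu/\lambda-c$. For every $\omega\in\mathbb R^K$,
$$\mathbb E\sum_ag_a(Z)\big(\mu_a/\lambda+\omega_a-Z(a)\big)\le W(v+\omega).$$
The left side equals $W(v)-\ell(g)/\lambda+\langle P(g,c),\omega\rangle$. A Taylor expansion of the right side yields
$$\ell(g)/\lambda\ge\langle P(g,c)-\pi,\omega\rangle-\tfrac12\omega^\top H\omega-C\|\omega\|^3.\tag{7}$$

### A.2. An Information Inequality

On the local cube we use the product prior whose coordinates, measured from the centre, have density proportional to $\cos^4(\pi Ly/2)$ for $|y|\le1/L$. Its score has second moment $O(L^2)$ and third absolute moment $O(L^3)$.

Let $\mathcal S$ be the gradient, in the parameter, of the joint log-density of parameter and data. For any square-integrable $e(\text{parameter},\text{data})$ with a bounded continuous parameter derivative, integration by parts gives the van Trees identity
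$$\mathbb E[e\,\mathcal S^\top]=-\mathbb E[\partial e].\tag{8}$$

Place the prior on $\theta$ only, and condition on any event $E$ determined by the cost vectors. The data score $\sum_tx_{a_t}\eta_t/\sigma^2$ remains a martingale, because the reward noise is independent of all costs. Applying (8) to the estimation error and using the matrix Cauchy–Schwarz inequality, we obtain
$$\overline{\mathrm{MSE}}\ge\mathbb P(E)\,\sigma^2\operatorname{tr}\Big(\sum_a\big(\mathbb E[N_a\mid E]+CL^2\big)x_ax_a^\top\Big)^{-1}.\tag{9}$$
Here the prior information has been absorbed into $CL^2$, using $\operatorname{rank}X=d$.

### A.3. Proof of Theorem 3.1

**Part 2.** By (5), the total loss is $o(T)$ throughout the cube. By (6) and Jensen's inequality, $\mathbb EN_a=T\pi_a+o(T)$. Now apply (9) with $E$ the whole space.

**Part 1.** Draw $\xi'$ from the prior on the full cube, and use primes for quantities evaluated at $\xi'$. These differ from their values at $\xi$ by $o(1)$. By (5), it suffices to prove
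$$\sum_t\mathbb E\ell'(g_t)\ge(\kappa-o(1))L.$$
We may assume that this sum is at most $\kappa L$.

Fix $t\in[L^3,T]$. We show that $\mathbb E\ell'(g_t)\ge(\kappa-o(1))/t$, uniformly in $t$. For this we may also assume $\mathbb E\ell'(g_t)\le\kappa/t$.

Let $\mathcal S$ be the joint score of $\xi'$ and the first $t-1$ rounds. By (6), the average disagreement over those rounds is $O(\sqrt{L/t})=o(1)$. Consequently,
$$\mathbb E\mathcal S\mathcal S^\top=t(\mathcal I+o(1)),\qquad\mathbb E\|\mathcal S\|^3=O(t^{3/2}).$$

Take $e=P(g_t,c')-\pi'$. The chain rule gives $\partial_{\xi'}\pi'=H'XJ'-[0,H']$. For a fixed rule $g$,
$$\partial_cP(g,c')=\mathbb E[g(Z)(Z-c')^\top]/s^2.$$
This equals $-H'$ when $g$ is the optimal rule of $\xi'$. By Cauchy–Schwarz, it equals $-H'+O(\sqrt{\mathrm{dis}'(g)})$ in general. Hence (6) and (8) give
$$\mathbb E[e\,\mathcal S^\top]=HXJ+o(1).$$

Apply (7) pointwise with $\omega=XJ\mathcal I^{-1}\mathcal S/t$. By (4), both $\mathbb E\langle e,\omega\rangle$ and $\mathbb E\,\omega^\top H'\omega$ equal $(2\kappa/\lambda+o(1))/t$. The cubic term has mean $O(t^{-3/2})$. Therefore $\mathbb E\ell'(g_t)\ge(\kappa-o(1))/t$, and summing over $t$ completes the proof. $\square$

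### A.4. Proof of Theorem 3.2

All expectations include the prior on $\theta$. The gaps on the cube are $\Delta_a+o(1)$.

**Part 1.** Put $w_a=\mathbb EN_a+CL^2$. By (9) and the homogeneity of $\mathcal A$,
$$\overline{\mathrm{MSE}}\ge\sigma^2\mathcal A(w)\ge\sigma^2\Phi\Big/\sum_{a\ne*}\Delta_aw_a.$$
The denominator is at most $(1+o(1))\overline{\mathcal R}+O(L^2)$.

**Part 2.** Let $M=\sum_{a\ne*}N_a$ and $U=\sum_tZ_t(*)/(s\sqrt{TL})$. The event $E=\{|U|\le L^{-1/4}\}$ has probability tending to one.

Pass to a subsequence attaining $r=\liminf\overline{\mathcal R}/B$, which we may assume finite. Along a further subsequence,
$$\mathbb E[N_a;E]/B\to w_a\quad(a\ne*),\qquad\mathbb E[M;E^c]/B\to q .$$
Then $r\ge\sum_a\Delta_aw_a+\Delta_{\min}q$. By (9), $p\mathcal A(w+\alpha\mathbf 1)\le1$ for every $\alpha>0$. Since $f$ is continuous, it remains to prove that $q\ge f(z)$ for $z=D+\sqrt2\sum_aw_a$.

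*Safety under an alternative.* Fix $h>0$, and let $\mathbb P_h$ be the law with $c_*=hb/T$. These environments lie in $\mathcal V$ for large $T$, and
$$d\mathbb P_h/d\mathbb P=e^{hU-h^2/(2L)}\le e^{hU}.$$
Write $Y_t(a)=Z_t(*)-Z_t(a)$ and $Y=\sum_tY_t(a_t)$. Safety requires
$$\mathbb E_hY\ge(h-D)b.\tag{10}$$

*Bounding the saving.* Fix $\alpha>0$ and let $m(u)=s\sqrt{2L((1-u^2)^++\alpha)}$. On every path,
$$Y\le m(U)M+\sum_t\sum_{a\ne*}(Y_t(a)-m(U))^+.\tag{11}$$
The event $|U|>2$ has $\mathbb P_h$-probability at most $T^{-2+o(1)}$, and $\mathbb E_hY^2=O(T^2)$. That event therefore contributes $o(b)$ to (10).

Given $U$ with $|U|\le2$, the variable $Y_t(a)$ is Gaussian with bounded mean and variance at most $2s^2$. So the double sum in (11) has conditional mean at most $T^{(1+U^2-\alpha)/2+o(1)}$. On this range the density of $U$ under $\mathbb P_h$ is at most $e^{2h}\sqrt L\,T^{-U^2/2}$. The double sum thus contributes at most $T^{(1-\alpha)/2+o(1)}=o(b)$.

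Dividing (10) by $b=s\sqrt LB$ now gives
$$h-D\le\frac{\sqrt2}B\,\mathbb E\Big[M\sqrt{(1-U^2)^++\alpha}\;e^{hU};\,|U|\le2\Big]+o(1).$$
Split the expectation over $E$ and $E^c$. Let $T\to\infty$ and then $\alpha\to0$ to obtain
$$h-z\le\sqrt2\,q\max_{|u|\le1}\sqrt{1-u^2}\,e^{uh}.\tag{12}$$

*Choosing the alternative.* Let $u$ attain $f(z)$, and take $h=z+1/u$. The first-order condition for $f(z)$ is $u/(1-u^2)=h$. Hence the same $u$ maximizes the concave function $\frac12\log(1-u^2)+uh$. Inequality (12) becomes
$$1/u\le q\sqrt{2(1-u^2)}\,e^{1+uz},$$
which is $q\ge f(z)$. $\square$

## B. Theoretical Analysis for Phase I

Fix $\varepsilon$. Constants in Appendices B and C may depend on $\varepsilon$, $D$ and $p$, but are uniform over the environments under discussion.

The vectors $\phi(\cdot,\cdot)$ are bounded. In every $\xi\in\mathcal V$, the pricing rules therefore give each arm a conditional probability bounded away from zero. Let $\Gamma_t=\sum_{t'\le t}x_{a_{t'}}x_{a_{t'}}^\top$. By Azuma's inequality, $\Gamma_t\succeq c_0tI$ except with probability $Ce^{-c_0t}$, for some $c_0>0$.

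The score
$$\mathcal S_t=\sum_{t'\le t}\big(x_{a_{t'}}\eta_{t'}/\sigma^2,\ (Z_{t'}-c)/s^2\big)$$
is a martingale with sub-Gaussian increments. When $\Gamma_t$ is invertible,
$$\hat\xi_t-\xi=\operatorname{diag}(\Gamma_t/\sigma^2,\ tI/s^2)^{-1}\mathcal S_t.\tag{13}$$
Put $\zeta_t=\min(1,\|\hat\xi_t-\xi\|)$, with $\zeta_t=1$ if the estimate is undefined. For as long as pricing continues, (13) gives a constant $c_1>0$ with
$$\mathbb P(\zeta_t\ge y)\le Ce^{-c_1ty^2}\qquad(0<y\le1).\tag{14}$$

Call Phase I *good* if all estimated mean rewards and mean costs are within $L^{-3}$ of the truth, and all its realized costs are at most $L$ in absolute value. By (14), it is good with probability $1-O(T^{-4})$. The total cost has second moment $O(T^2)$, so the complementary event contributes $o(1)$ to both cost and regret.

## C. Theoretical Analysis for Phase II

### C.1. The Price Branch

Let $E$ be the event that this branch is selected. After a good Phase I, it can be selected only if $\xi\in\mathcal K_{3\varepsilon/2}$. Fix $\xi\in\mathcal V\cap\mathcal K_{3\varepsilon/2}$. Its distance from the complement of $\mathcal K_\varepsilon$ is bounded below. We analyze the run that always selects Price, which agrees with the algorithm on $E$.

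**First half.** Smoothness gives $\|\phi_{t+1}-\phi^\dagger\|=O(\zeta_t)$, so the conditional arm probabilities are $\pi+O(\zeta_t)$. By (14) and Azuma's inequality, $\mathbb E\|\Gamma_t/t-\Sigma\|^4=O(t^{-2})$. Substituting into (13) and expanding $\phi(\cdot,0)$ gives
$$\mathbb E\big\|\phi_{t+1}-\phi^\dagger-J\mathcal I^{-1}\mathcal S_t/t\big\|^2=O(t^{-2}),\qquad\mathbb E\mathcal S_t\mathcal S_t^\top=t(\mathcal I+o(1)).$$

With $v=X\phi-c$ and $v^\dagger=X\phi^\dagger-c$, the loss of $g_\phi$ is
$$\ell(g_\phi)=\lambda\big[W(v^\dagger)-W(v)-\langle\nabla W(v),v^\dagger-v\rangle\big]=\tfrac\lambda2(\phi-\phi^\dagger)^\top A(\phi-\phi^\dagger)+O(\|\phi-\phi^\dagger\|^3).$$
By (4), $\mathbb E\ell(g_{\phi_t})=(\kappa+o(1))/t$. The first half therefore has total loss $(\kappa+o(1))L$.

The realized cost $S$ is a martingale with bounded conditional variances plus $\sum_tk(\phi_t,c)$. Since $k(\phi_t,c)=O(\zeta_{t-1})$, Minkowski's inequality gives $\mathbb ES^2=O(T)$. Hence $\mathbb E\tau^2=O(1/T)$.

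**Second half.** Let $\tilde\phi=\phi(\tilde\xi,\tau)$ and $Q=\zeta_{T_1}^2+\|\tilde c-c\|^2+\tau^2$, so that $\mathbb EQ=O(1/T)$. We claim that $\|\tilde\phi-\phi^\dagger\|^2=O(Q)$ and
$$k(\tilde\phi,c)=\tau+\langle\partial_ck(\phi^\dagger,c),\,c-\tilde c\rangle+O(Q).\tag{15}$$
When $Q$ is below a small constant, both claims follow from $k(\tilde\phi,\tilde c)=\tau$ and Taylor's theorem. Otherwise they follow from the boundedness of $\tilde\phi$ and $k(\tilde\phi,c)$.

The second half thus has total loss $O(1)$. Moreover, $\tilde c$ is unbiased and independent of $E$, so (15) yields
$$\mathbb E\Big[\mathbb I_E\sum_tZ_t(a_t)\Big]=\mathbb E\big[\mathbb I_E(S+(T-T_1)\tau)\big]+O(1)=-\sqrt L\,\mathbb P(E)+O(1).\tag{16}$$

**Performance.** If $\xi\in\mathcal V\cap\mathcal K_{3\varepsilon}$, then $\mathbb P(E)=1-O(T^{-4})$. Equations (16) and (5) give
$$\mathcal C=-\sqrt L+O(1),\qquad\mathcal R^\dagger=(\kappa+o(1))L.$$
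Also $\Gamma_T/T$ is bounded and converges to $\Sigma$ in probability. By (13), the least-squares error on $\{\Gamma_T\succeq c_0TI\}$ has second moment $(1+o(1))\sigma^2\operatorname{tr}(\Sigma^{-1})/T$. The final projection can only reduce this error, and it bounds the error on the exponentially unlikely complement.

### C.2. The Swap Branch

Condition on a good Phase I that selects Swap. Then $c_i\le2L^{-3}$, and $(w,q,u)$ ranges over a finite set that does not depend on $T$.

**Each swap completes.** Suppose $N=T^{\alpha+o(1)}$ with $\alpha\in[1/2,1)$ fixed. The difference $Z_t(i)-Z_t(a)$ has bounded mean and variance $2s^2$. By the Gaussian tail estimate, (3) holds with probability at least $(N/T)e^{c_2L^{3/4}}$ for some $c_2>0$. A window therefore contains at least $2N$ eligible rounds in expectation.

By Chernoff's bound, the swap makes all $N$ pulls except with probability $O(T^{-4})$. Each pull saves at least $(2+o(1))s\sqrt{(1-\alpha)L}$ relative to arm $i$. Step 4 has $\alpha=1/2$, and step 5 has $\alpha=(1+u^2)/2$.

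**Safety.** Put $h=c_i\sqrt{nL}/s$, so that $U\sim N(h/L,1/L)$. Every summand of $Y=\sum_{t>n_0}(Z_t(i)-Z_t(a_t))$ is nonnegative. The expected cost of Phase II is
$$(T-n_0)c_i-\mathbb EY=(1+o(1))hb-\mathbb EY .$$
We show that it is at most $(D-\varepsilon)b$ for large $T$.

*Case 1: $h\le0$.* This covers the variant $\hat c_i<-L^{-3}$. We have $\mathbb P(U>4)\le T^{-4}$, so step 4 saves at least $(z-D+\sqrt2\varepsilon-o(1))b$ in expectation. This suffices because $z\ge0$.

*Case 2: $0<h\le uL$.* The same bounds on $\mathbb P(U>4)$ and on step 4 apply. Since $(-\log\Psi)'(y)\ge y$,
$$\mathbb P(U>u)\ge\Psi(u\sqrt L)\,e^{uh-h^2/(2L)}.$$
Using $q=f(z)$, the expected saving in step 5 is at least
$$(1-o(1))\,\frac bu\exp\Big(u(h-z)-1-\frac{h^2}{2L}\Big).$$
The exponent is at least $uh/2-uz-1$. So there is a constant $h_0$ such that this saving exceeds $2hb$ whenever $h>h_0$. For $h\le h_0$, the inequality $e^{y-1}\ge y$ shows that it is at least $(h-z-o(1))b$. Adding the saving from step 4 proves the claim in both ranges.

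*Case 3: $uL<h\le4L$.* With probability at least $1/2$ we have $U>u$. On that event, step 3 or step 5 saves at least $T^{(1+u^2)/2-o(1)}$ in conditional expectation. This dominates $hb=O(\sqrt{TL})$.

*Case 4: $h>4L$.* With probability at least $1/2$ we have $U>4$. Hence $\mathbb EY\ge\gamma Kn'/2$, which is of order $T/L^2$. This dominates $Tc_i\le2T/L^3$.

**Performance.** Suppose that $\Delta_{\min}\ge3\varepsilon$, and that either $c_*=0$ or $c_*\le-\varepsilon$. A good Phase I then selects $i=*$ and the appropriate variant of Swap, with $\Delta_a\le\bar\Delta_a\le(1+\varepsilon)\Delta_a$.

At the threshold, step 5 makes at most $qB+1$ pulls of $j$ in expectation. The value in (2) is monotone and homogeneous of degree one in the gaps. Therefore
$$\mathcal R\le\big((1+\varepsilon)\mathcal F(D,p)+3\varepsilon+o(1)\big)B.$$
In the slack case the same bound holds with $p\Phi$ in place of $\mathcal F(D,p)$.

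The Phase II design depends only on Phase I and on the costs, so it is independent of the Phase II reward noise. Except with probability $O(T^{-4})$, it contains at least $T/2$ pulls of $*$ and at least $w_aB$ pulls of every other arm $a$. Hence
$$\mathrm{MSE}\le\sigma^2(\mathcal A(w)+o(1))/B,\qquad\text{where }p\mathcal A(w)\le1.$$

### C.3. Proof of Theorem 4.1

A good Phase I has realized cost at most $n_0L=o(b)$. Conditional on it, the expected cost of Phase II is at most $(D-\varepsilon)b$ under Swap, and at most $-\gamma(T-n_0)$ under the default rule $g_0$. In both cases the conditional expected total is at most $Db-\sqrt L$ for large $T$. Together with (16), this gives
$$\sup_{\mathcal V}\mathcal C\le Db-\sqrt L+O(1)\le Db$$
for all large $T$.

All the estimates above are uniform on the stated sets of environments. For each $\varepsilon=1/m$ with $m\ge2$, choose an increasing horizon $T^{(m)}$ beyond which the safety bounds hold and every normalized $o(1)$ term in the performance bounds is at most $1/m$. Set $\varepsilon_T=1/m$ for $T^{(m)}\le T<T^{(m+1)}$.

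For each fixed $\xi$, the local cube eventually lies in one of the three sets treated in C.1 and C.2. The constants $\kappa$ and $\Sigma$ are continuous in $\xi$. The values $\mathcal F$ and $\Phi$ are continuous in the gaps, by monotonicity and homogeneity. Table 1 follows.

Finally, in a binding environment, $\mathcal R=\mathcal R^\dagger-T(\mathcal P^\dagger-\mathcal P)=-\Theta(T)$. $\square$
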